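# Minimax detection of sums of periodic signals with integer frequencies, and the multiplication table

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth signal is polynomially easier to detect when it is known to complete many cycles. We determine how far this gain extends to superpositions. In a Gaussian fixed design regression model with known variance, we consider signals in a Sobolev ball which are sums of $m$ periodic functions with unknown integer frequencies larger than $Q$. We assume that $Q$ is large and that the effective bandwidth lies between $Q^{1+\eta}$ and the Nyquist frequency. We find the minimax separation rate up to constants, except in a window of values of $m$ of polylogarithmic width, where we find it up to a factor $(\log Q)^{o(1)}$. Because the components share harmonics, the rate is not that of independent channels. It changes regime at $m^2=Q(\log Q)^{-0.1259\ldots}$, and again at $m^2=Q(\log Q)^{-\delta/2}$, where $\delta=0.0860\ldots$ is the exponent of Erdős's multiplication table problem. When $Q<m^2$ grow like fixed powers, less than one, of the bandwidth, we also obtain the exact asymptotic minimax power. It depends on the density of the integers having a divisor between $Q$ and $m^2$.

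AMS Classification: Primary 62G10; Secondary 62G20, 11N25.

Key words and phrases: Periodic signal detection, minimax separation rates, overlapping harmonics, distribution of divisors.

## 1 Introduction

Suppose that we observe

$$Y_i=f\left(\frac in\right)+\sigma\varepsilon_i,\qquad i\in\{1,\dots,n\},\tag{1}$$

where $\sigma>0$ is known and the $\varepsilon_i$ are independent standard Gaussian variables. We wish to test "$f=0$" when the alternative is a superposition of periodic signals. This situation arises when a sensor receives several vibrating sources at once, each with its own period and shape.

Let $\|\cdot\|_2$ be the norm of $\mathbb L_2([0,1])$, and let $\|f\|_n^2=n^{-1}\sum_i f^2(i/n)$. For $m,Q,s\in\mathbb N^*$ and $R>0$, we denote by $\mathcal S_{m,Q}(s,R)$ the set of functions $f\in\mathcal C^s(\mathbb R)$ such that

$$\|f^{(s)}\|_2\le R\quad\text{and}\quad f=f_1+\dots+f_m,$$

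where each $f_k$ is continuous and has period $1/q_k$ for some integer $q_k>Q$. Given $\alpha,\beta>0$ with $\alpha+\beta<1$, the minimax separation rate in the sense of Baraud (2002) is

$$\tilde\rho=\inf_{\Phi_\alpha}\inf\Big\{\rho>0,\ \sup_{f\in\mathcal S_{m,Q}(s,R),\ \|f\|_n\ge\rho}\mathbb P_f(\Phi_\alpha=0)<\beta\Big\}.$$

Here $\Phi_\alpha$ runs over the possibly randomized tests of level $\alpha$. To compare results, it is convenient to write squared rates in the form

$$R^{\frac2{4s+1}}\left(\frac{\sigma^2\sqrt G}{n}\right)^{\frac{4s}{4s+1}}.\tag{2}$$

The classical rate over a Sobolev ball corresponds to $G=1$ (Ingster (1993)). Fromont and Lévy-Leduc (2006) study a single periodic signal. Under conditions on $R$, they show that a known period $\tau$ gives $G=\tau$, and that $G=\tau\log n$ is attainable when $\tau$ only bounds the period. Their implemented tests search over integer frequencies, as we do.

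Our first aim is to find how many components this gain can withstand. The closest results concern multichannel and sparse additive models. Ingster and Lepski (2003) obtain the rates away from the transition between the sparse and dense regimes. Gayraud and Ingster (2012) give sharp constants in the sparse regime, and Kotekal and Gao (2023) obtain non-asymptotic rates for every sparsity. In these works, different components occupy orthogonal subspaces. Treating the frequencies of order $Q$ as $Q$ such channels would suggest

$$G_{\rm ind}=\frac{m^2}{Q}\log\left(1+\frac Q{m^2}\right),\tag{3}$$

so that the gain would vanish at $m=\sqrt Q$. Sums of pure sinusoids are studied by Juditsky and Nemirovski (2015) and by Cai, Eldar and Li (2016), without harmonic structure.

In our problem, the $l$-th harmonic of a component with frequency $q$ lies at $ql$. The possible spectra are therefore unions of rows of the multiplication table. Erdős (1960) proves that the distinct entries of a $Q\times Q$ table form a proportion $(\log Q)^{-\delta+o(1)}$ of it, where

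$$\delta=1-\frac{1+\log\log2}{\log2}=0.0860\ldots,$$

and Ford (2008) finds the exact order. We show that the coincidences between rows determine the minimax rate. Formula (3) is correct for small $m$, but it fails before $m$ reaches $\sqrt Q$. At $m^2=Q$, for instance, the true factor has order $(\log Q)^{-\delta}(\log\log Q)^{\delta-3/2}$. These results hold for large $Q$, under the bandwidth condition $(\mathcal H)$ below.

Our second aim is the exact asymptotic power. Ermakov (1990) computes it for ellipsoids. When $Q<m^2$ are fixed powers, less than one, of the bandwidth, we show that his constant is modified by a density introduced by Tenenbaum (1980).

The rates are stated in Section 2 and the exact asymptotics in Section 3. The proofs are in Section 4, and the counting estimates that they use are collected in the Appendix.

## 2 Minimax separation rates for sums of periodic signals

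Put $\mathcal L=\log Q$ and define $t\in\mathbb R$ by

$$m^2=Q\mathcal L^{-t}.$$

Let $I(c)=c\log c-c+1$, and consider the curve

$$\Gamma=\{(a,b),\ 0<a\le b\le1,\ I(a)+I(b)=I(a+b)\}.$$

Its equation can also be written

$$(a+b)\log(a+b)-a\log a-b\log b=1.\tag{4}$$

The partial derivatives of the left-hand side are $\log(1+b/a)\ge\log(1+a/b)>0$. Hence, as $b$ increases from $1/\log4$ to $1$, $a$ decreases from $1/\log 4$ to $a_*=0.5422\ldots$, and $a+b$ strictly increases. We have $I(1/\log 2)=\delta$ and $I(1/\log4)=\delta/2$. We set

$$\gamma=I(a_*)=0.1259\ldots$$

Define $\varphi:[\delta/2,\gamma]\to[\delta,\gamma]$ by $\varphi(I(a))=I(a+b)$ for $(a,b)\in\Gamma$, and let $\psi(u)=u^\delta(\log(2/u))^{-3/2}$. The factor that governs our problem is

$$G=\begin{cases}\dfrac{m^2}{Q}\log\dfrac Q{m^2}&\text{if }t>\gamma,\\[2mm] \mathcal L^{-\varphi(t)}\log\mathcal L&\text{if }\delta/2\le t\le\gamma,\\[2mm] \psi\left(1\wedge\dfrac{\log(m^2\mathcal L/Q)}{\mathcal L}\right)&\text{if }t<\delta/2.\end{cases}$$

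We denote by $\rho_*^2$ the quantity (2) for this value of $G$. The effective bandwidth is

$$x=\left(\frac{nR^2}{\sigma^2\sqrt G}\right)^{\frac2{4s+1}},\quad\text{so that}\quad\rho_*^2=R^2x^{-2s}=\frac{\sigma^2}n\sqrt{xG}.\tag{5}$$

Given $\eta\in]0,1]$, we assume that

$$(\mathcal H):\qquad Q^{1+\eta}\le x<n/2.$$

If $R$ and $\sigma$ are fixed and $Q\le n^{2\mu/(4s+1)}$ with $\mu<1$, this holds for some $\eta$ and all large $n$.

### 2.1 Lower bound

**Theorem 1.** *Let $\eta\in]0,1]$ and $\epsilon\in]0,\delta/2[$. There are positive constants $Q_0(\eta,\epsilon)$, $C(\eta)$ and $c=c(s,\alpha,\beta,\eta,\epsilon)$ such that the following holds for all $m\ge1$ and $Q\ge Q_0$ satisfying $(\mathcal H)$.*

*(i) If $t\notin[\delta/2-\epsilon,\gamma+\epsilon]$, then $\tilde\rho^2\ge c\rho_*^2$.*

*(ii) If $t\in[0,1]$, then $\tilde\rho^2\ge c\exp\big(-C(\eta)\sqrt{\log\log Q}\big)\rho_*^2$.*

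### 2.2 Upper bound

**Proposition 1.** *Let $\eta\in]0,1]$. There are constants $Q_0(\eta)$ and $C=C(s,\alpha,\beta,\eta)$ such that $\tilde\rho^2\le C\rho_*^2$ for all $m\ge1$ and $Q\ge Q_0$ satisfying $(\mathcal H)$.*

**Comments:**

1. Since $\varphi(t)=t+I(b)>t$ for $t<\gamma$, the exponent $\gamma$ marks exactly where (3) stops being correct. The gain from periodicity remains unbounded as long as $m\le Q^{1/2+o(1)}$. It is bounded once $m\ge Q^{1/2+c}$ with $c>0$ fixed.

2. The lower bounds remain valid when real periods are allowed or the variance is unknown. They therefore limit every extension of the results of Fromont and Lévy-Leduc (2006) to several sources. For $m=1$ we get $G=(\log Q)/Q$. Under $(\mathcal H)$, their logarithm is thus necessary when $Q$ is a power of $n$.

3. Our tests use the integrality of the frequencies and depend on $m,Q,s,R$ and $\sigma$. In the window $\delta/2\le t\le\gamma$, we identify the power of $\log Q$ but not the exact order.

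## 3 Exact asymptotics with many components

Let $H(X,Y,Z)$ be the number of integers in $[1,X]$ having a divisor in $]Y,Z]$. For $0<\mu<\nu<1$, the limit

$$h(\mu,\nu)=\lim_{X\to\infty}X^{-1}H(X,X^\mu,X^\nu)$$

exists and belongs to $]0,1[$ (see the Appendix). We denote by $F$ the standard Gaussian distribution function.

**Theorem 2.** *Fix $s,R,\sigma,\alpha$, a number $\Delta>0$, and $0<\mu<\nu<1$. Let $N=n^{2/(4s+1)}$, and assume that $Q=N^{\mu+o(1)}$ and $m^2=N^{\nu+o(1)}$ as $n\to\infty$. Define $\rho_n$ by*

$$\frac{\pi(2s+1)}{(4s+1)^{1+1/(2s)}}\ \frac{n^2\rho_n^{4+1/s}}{\sigma^4R^{1/s}}=h(\mu,\nu)\,\Delta^2.$$

*Then*

$$\inf_{\Phi_\alpha}\ \sup_{f\in\mathcal S_{m,Q}(s,R),\ \|f\|_n\ge\rho_n}\mathbb P_f(\Phi_\alpha=0)\longrightarrow F\big(F^{-1}(1-\alpha)-\Delta\big).$$

**Comments:**

With $h$ replaced by $1$, this is Ermakov's formula for the whole Sobolev ball. The periodic structure therefore multiplies the separation radius by exactly $h(\mu,\nu)^{s/(4s+1)}$. For example, $h(\mu,1/2)=1+\log(1-\mu)$ when $\mu<1/3$.

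The class puts no upper limit on the frequencies $q_k$. The limit $m^2$ comes from the testing problem: faster components are best sought one at a time, and slower ones collectively.

## 4 Proofs

We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ when $A\ll B\ll A$. The implied constants may depend on the fixed parameters of the statement being proved, and $Q$ is always large.

For $1\le j\le x$, let

$$X_j=\frac{\sqrt2}{\sigma\sqrt n}\sum_{i=1}^nY_i\big(\cos(2\pi ij/n),\sin(2\pi ij/n)\big).$$

Let $X_0$ consist of $(\sigma\sqrt n)^{-1}\sum_iY_i$ and an auxiliary standard Gaussian variable. The $X_j$ are independent with laws $\mathcal N(\theta_j,I_2)$. We put

$$E(S)=\sum_{j\in S}|\theta_j|^2,\qquad\mathcal C_q=\{1\le j\le x,\ q\text{ divides }j\}.$$

If $f$ is a trigonometric polynomial of degree at most $x$, then $\sum_j|\theta_j|^2=n\|f\|_n^2/\sigma^2=n\|f\|_2^2/\sigma^2$.

For the arithmetic, we fix $y=Q^{c_0\eta}$, where $c_0>0$ is a small absolute constant. Let $\Omega(k,T)$ be the number of prime factors of $k$ not exceeding $T\wedge y$, counted with multiplicity. Let $\ell(T)$ be the sum of $1/p$ over the primes $p\le T\wedge y$. We abbreviate $\Omega(k)=\Omega(k,y)$ and $\ell=\ell(y)$, so that $e^\ell\asymp\mathcal L$.

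### 4.1 Proof of Theorem 1

We look for many components whose harmonics can be chosen disjoint. An *$(M,d)$-packing* is a family of $M$ disjoint sets of cardinality $d$, called blocks, each contained in some $\mathcal C_q$ with $q>Q$.

- **From packings to lower bounds**

**Lemma 1.** *Suppose that there is an $(M,d)$-packing such that $dm^2\log(1+M/m^2)\ge\vartheta^2xG$, where $\vartheta\in]0,1]$. Then $\tilde\rho^2\ge c(s,\alpha,\beta)\vartheta\rho_*^2$.*

*Proof:* We use the Bayesian method of Ingster (1993) and Baraud (2002). Let $k=m\wedge M$, and form $k$ groups of $\lfloor M/k\rfloor\ge M/(2k)$ blocks. Choose one block uniformly in each group, independently. On the chosen blocks, take $\theta_j=(\pm\zeta,0)$ with independent symmetric signs. Take $\theta_j=0$ elsewhere. The amplitude $\zeta$ is given by

$$kd\zeta^2=(2\pi)^{-2s}\vartheta\sqrt{\kappa xG},\qquad\kappa=\tfrac12\log\big(1+4(1-\alpha-\beta)^2\big)<1.$$

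By (5), the resulting trigonometric polynomial satisfies $\|f\|_n^2=(2\pi)^{-2s}\vartheta\sqrt\kappa\rho_*^2$ and $\|f^{(s)}\|_2\le R$. It thus belongs to $\mathcal S_{m,Q}(s,R)$.

Since $k^2\log(1+M/k^2)\ge(\log2)\,m^2\log(1+M/m^2)$, we have $d\zeta^4/2\le\kappa\log(1+M/k^2)$. The likelihood ratio $L$ of the mixture therefore satisfies

$$\mathbb E_0L^2=\left(1+\frac{\cosh^d(\zeta^2)-1}{\lfloor M/k\rfloor}\right)^k\le\exp\left(\frac{2k^2}M\Big[\Big(1+\frac M{k^2}\Big)^\kappa-1\Big]\right)\le e^{2\kappa}.$$

Every level $\alpha$ test then has an average second kind error of at least $1-\alpha-\frac12(\mathbb E_0L^2-1)^{1/2}\ge\beta$. ∎

- **Two arithmetic results**

The next two statements are proved at the end of this subsection. Their constants depend only on $\eta$.

**Proposition 2.** *Assume that $x\ge Q^{1+\eta}$. For every $(a,b)\in\Gamma$, there is an $(M,d)$-packing with*

$$M\ge Q\mathcal L^{-I(a)}e^{-O(\sqrt\ell)},\qquad d\ge\frac xQ\mathcal L^{-I(b)}e^{-O(\sqrt\ell)}.$$

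*When $b=1$, one can take $d\gg x/Q$.*

**Lemma 2.** *Assume that $x\ge Q^{1+\eta}$. For $(a,b)\in\Gamma$, let $U_b$ be the set of products $ql\le x$ with $Q<q\le Q\mathcal L^2$ and $\Omega(q)\vee\Omega(l)>b\ell$. Then*

$$|U_b|\ll x\mathcal L^{-I(a+b)}\log\mathcal L.$$

- **Part (i) for $t>\gamma+\epsilon$**

Apply Proposition 2 with $(a,b)=(a_*,1)$. We obtain $d\gg x/Q$ and $M/m^2\ge\mathcal L^{t-\gamma-\epsilon/2}$. Hence

$$\log(1+M/m^2)\gg t\log\mathcal L=\log(Q/m^2),$$

and Lemma 1 applies with $\vartheta\gg1$.

- **Part (ii)**

Choose $(a,b)\in\Gamma$ so that $I(a)$ is the point of $[\delta/2,\gamma]$ nearest to $t$. In each of the three cases defining $G$, we have $G\ll\mathcal L^{-I(b)-(t\vee I(a))}\log\mathcal L$ for $t\in[0,1]$. Since $m^2\log(1+M/m^2)\ge(\log2)(M\wedge m^2)$, Proposition 2 allows us to take $\vartheta=e^{-O(\sqrt\ell)}$ in Lemma 1.

- **Part (i) for $t<\delta/2-\epsilon$**

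It suffices to find a set $A$ of at most $m^2$ integers larger than $Q$ such that $K=\bigcup_{q\in A}\mathcal C_q$ satisfies $|K|\gg xG$.

Indeed, assign each element of $K$ to one of its divisors in $A$, and cut each class into blocks of size $d=\lceil|K|/(2m^2)\rceil$. At most $m^2(d-1)\le|K|/2$ elements are left over. The number $M$ of blocks therefore satisfies $|K|/(2d)\le M\le2m^2$. This gives

$$dm^2\log(1+M/m^2)\ge dM/2\ge|K|/4,$$

and Lemma 1 applies with $\vartheta\gg1$.

If $t\le-1$, we take for $A$ the integers in $]Q,m^2\wedge Q^{1+\eta/2}]$. Ford's estimate (A3) gives $|K|\gg xG$.

Now let $-1<t<\delta/2-\epsilon$, and put $z=Q\mathcal L^{\epsilon/3}$. By (A3),

$$H(x,Q,z)\asymp xG\gg x\mathcal L^{-\delta}(\log\mathcal L)^{-3/2}.$$

Fix $(a,b)\in\Gamma$ with $b>1/\log4$ and $I(b)\ge\delta/2-\epsilon/3$. Let $A=\{Q<q\le z,\ \Omega(q)\le b\ell\}$. By (A1),

$$|A|\ll z\mathcal L^{-I(b)}\le Q\mathcal L^{2\epsilon/3-\delta/2}=o(m^2).$$

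Every integer counted by $H(x,Q,z)$ lies in $K\cup U_b$. Since $I(a+b)>\delta$, Lemma 2 gives $|U_b|=o(xG)$. Hence $|K|\gg xG$, which proves Theorem 1. ∎

**Proof of Proposition 2:** We construct two sets whose products rarely coincide, and then remove the coincidences by random thinning. The control of prime factors at every scale comes from Hall and Tenenbaum (1988). Constructions for the symmetric case $a=b$ are given by Ford (2018), who also uses thinning, and by de la Bretèche, Munsch and Tenenbaum (2021). The latter also minimize the gcd sums that arise when one set is a full interval, and find the exponent $0.16656\ldots$. We reach the smaller exponent $\gamma$ by discarding atypical harmonics.

*Step 1: the small prime factors.* For $c\in[1/2,1]$, let $\mathcal V_c$ be the set of squarefree integers $v\le y^4$ with no prime factor above $y$ such that

$$|\Omega(v,T)-c\ell(T)|\le4\sqrt\ell\quad\text{for all }T\ge1.\tag{6}$$

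Form a random integer by including each prime $p\le y$ independently with probability $c/(p+c)$. The mean of its logarithm is at most $\log y+O(1)$. It therefore exceeds $y^4$ with probability at most $1/4+o(1)$.

The mean of $\Omega(v,T)$ is within $1$ of $c\ell(T)$, and the variance of $\Omega(v)$ is at most $\ell$. By Kolmogorov's inequality, (6) fails with probability at most $1/9$. Thus $\mathcal V_c$ has probability at least $1/2$. Each value $v$ has probability $\asymp c^{\Omega(v)}e^{-c\ell}/v$, so

$$W_c:=\sum_{v\in\mathcal V_c}\frac1v=e^{(1-I(c))\ell+O(\sqrt\ell)},\qquad W_1\asymp e^\ell.\tag{7}$$

*Step 2: frequencies and harmonics.* Let $D=x/(2Q)$, and let $\mathcal P$ be the set of primes in $]Q/y^4,2Q]$. These primes exceed $y$. Call an integer $r$ admissible if it has no prime factor in $[2,y]\cup\mathcal P$. Define

$$A=\{vp\in]Q,2Q],\ v\in\mathcal V_a,\ p\in\mathcal P\},\qquad B=\{wr\le D,\ w\in\mathcal V_b,\ r\text{ admissible}\}.$$

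For $X\ge D/y^4$, there are $\asymp X/\log y$ admissible integers up to $X$. To see this, apply (A2). Among the integers with no prime factor up to $y$, the number divisible by an element of $\mathcal P$ is

$$\ll\frac X{\log X}+\frac X{\log y}\sum_{p\in\mathcal P}\frac1p\ll c_0\frac X{\log y},$$

with absolute constants. This is at most half of them when $c_0$ is small. Using the prime number theorem for $A$, we obtain

$$|A|\asymp QW_a/\mathcal L,\qquad|B|\asymp DW_b/\mathcal L.\tag{8}$$

*Step 3: counting coincidences.* Let $\mathcal E$ be the number of solutions of $ql=q'l'$ with $q,q'\in A$ and $l,l'\in B$. The product $ql=vwpr$ determines $vw$, $p$ and $r$. Consequently,

$$\mathcal E\ll\frac{QD}{\mathcal L^2}\,\Sigma,\qquad\Sigma=\sum\frac1{vw},$$

where the sum is over $v,v'\in\mathcal V_a$ and $w,w'\in\mathcal V_b$ with $vw=v'w'$ and $1/2<v/v'<2$.

With $g=\gcd(v,v')$, each such quadruple can be written

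$$v=gk,\qquad v'=gk',\qquad w=g'k',\qquad w'=g'k.$$

Consider the terms with $2^i\le k<2^{i+1}$, and put $T=2^{i+2}\le4y^4$. Both $k$ and $k'$ lie in $]T/8,T]$. Set

$$\Omega_1=\Omega(\cdot,T),\quad\Omega_2=\Omega-\Omega_1,\quad\ell_1=\ell(T),\quad\ell_2=\ell-\ell_1.$$

Let $\lambda=a+b$, $\bar a=a/\sqrt\lambda$ and $\bar b=b/\sqrt\lambda$. We attach to the quadruple the weight

$$\begin{aligned}&\bar a^{\Omega_1(vv')}\,\bar b^{\Omega_1(ww')}\,a^{\Omega_2(v)}b^{\Omega_2(w)}\\&\qquad=\big[\bar a^{2\Omega_1(g)}a^{\Omega_2(g)}\big]\big[\bar b^{2\Omega_1(g')}b^{\Omega_2(g')}\big](\bar a\bar b)^{\Omega(k)+\Omega(k')}.\end{aligned}$$

By (6), this weight equals

$$\exp\big\{2\ell_1(a\log\bar a+b\log\bar b)+\ell_2(a\log a+b\log b)+O(\sqrt\ell)\big\}.\tag{9}$$

We now sum the weight divided by $vw=gg'kk'$. The sums over the squarefree integers $g$ and $g'$ are bounded by Euler products, and those over $k$ and $k'$ by (A1). Since $(\bar a+\bar b)^2=\lambda$, the result is

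$$\ll e^{\bar a^2\ell_1+a\ell_2}\,e^{\bar b^2\ell_1+b\ell_2}\,e^{2(\bar a\bar b-1)\ell_1}=e^{\lambda\ell-2\ell_1}.$$

Dividing by (9), we see that these terms contribute to $\Sigma$ at most

$$\exp\big\{(2-I(a)-I(b))\ell+(\lambda\log\lambda-a\log a-b\log b-2)\ell_1+O(\sqrt\ell)\big\}.$$

By (4), the coefficient of $\ell_1$ is $-1$. Moreover $e^{-\ell_1}\ll1/(i+2)$, and the sum of this over $i\ll\log y$ is $O(\ell)$. It follows from (7) that $\Sigma\le W_aW_be^{O(\sqrt\ell)}$. By (8),

$$\mathcal E\le\Lambda|A||B|\quad\text{for some }1\le\Lambda\le e^{O(\sqrt\ell)}.$$

*Step 4: thinning.* Keep each $q\in A$ independently with probability $\varpi=1/(4\Lambda)$. Call a pair $(q,l)\in A\times B$ bad if $q$ is kept and $ql\in q'B$ for some other kept $q'$. The expected number of bad pairs is at most $\varpi^2\mathcal E\le\varpi|A||B|/4$.

The expected number of kept $q$ belonging to more than $|B|/2$ bad pairs is therefore at most $\varpi|A|/2$. For some outcome, at least $\varpi|A|/2$ kept integers $q$ each have $\lceil|B|/2\rceil$ products $ql$ that are not bad. These sets of products are disjoint and lie in $[1,x]$. The stated bounds follow from (7) and (8). ∎

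**Proof of Lemma 2:** As in Erdős (1960), we split according to the number of prime factors. Let $\lambda=a+b$. By (A1), the number of $j\le x$ with $\Omega(j)\ge\lambda\ell$ is $O(x\mathcal L^{-I(\lambda)})$.

If $\Omega(ql)<\lambda\ell$ and $\Omega(l)>b\ell$, then

$$a^{\Omega(q)-a\ell}\,b^{\Omega(l)-b\ell}=a^{\Omega(ql)-\lambda\ell}(b/a)^{\Omega(l)-b\ell}\ge1.$$

Sum the left-hand side over $l\le x/q$, and then over the $O(\log\mathcal L)$ dyadic ranges of $q$. Both $q$ and $x/q$ exceed $y$, so (A1) gives $O(x\mathcal L^{-I(a)-I(b)}\log\mathcal L)$. The case $\Omega(q)>b\ell$ is obtained by exchanging the weights of $q$ and $l$. We conclude with $I(a)+I(b)=I(\lambda)$. ∎

### 4.2 Proof of Proposition 1

- **Reduction to the frequencies below $x$**

Comparing a $\mathcal C^1$ function $r$ with $r(i/n)$ on each interval $[(i-1)/n,i/n]$ gives

$$\|r\|_n\le\|r\|_2+\|r'\|_2/n.\tag{10}$$

Let $f\in\mathcal S_{m,Q}(s,R)$. If $r$ is a remainder of its Fourier series containing no frequency below $X\le n/2$, then

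$$\|r\|_n\le(1+\pi)R(2\pi X)^{-s}\le RX^{-s}.\tag{11}$$

The Fourier sum of $f$ up to degree $x$ has its spectrum in $J=\{0\}\cup\bigcup_k\mathcal C_{q_k}$. By Pythagoras' theorem and (5),

$$E(J)\ge\frac n{\sigma^2}\big(\|f\|_n^2-\rho_*^2\big).$$

It is therefore enough to detect $f$ when $E(J)$ is a large multiple of $\sqrt{xG}$.

- **Tests on overlapping sets**

The $\chi^2$ test on a set $S$ rejects for large values of $\sum_{j\in S}|X_j|^2$. A variable $\chi$ with $k$ degrees of freedom and noncentrality $E$ satisfies

$$\mathbb P\big(\chi\le k+E-2\sqrt{(k+2E)u}\big)\le e^{-u}$$

(Birgé (2001)). When $E=0$, we also have $\mathbb P(\chi\ge k+2\sqrt{ku}+2u)\le e^{-u}$ (Laurent and Massart (2000)). The level $p$ test on $S$ thus has second kind error at most $p'$ as soon as

$$E(S)\ge8\sqrt{2|S|u}+12u,\qquad u=-\log(p\wedge p').\tag{12}$$

A union bound over all frequencies would cost a factor $\log Q$, which is larger than the gains that we want to establish. We count exceedances instead, as in the higher criticism of Donoho and Jin (2004). The following lemma allows the sets to overlap. It is proved at the end of this subsection.

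**Lemma 3.** *Let $S_1,\dots,S_M$ be sets of at most $d$ frequencies each. Let*

$$V\ge M+\frac1d\sum_{i\ne i'}|S_i\cap S_{i'}|,\qquad u=\log(e+V/m^2).$$

*For all $\alpha',\beta'\in]0,1[$, there is a level $\alpha'$ test whose second kind error is at most $\beta'$ whenever the sum of at most $m$ of the $E(S_i)$ exceeds $C(\alpha',\beta')\,m(\sqrt{du}+u)$.*

- **The testing procedure**

Let $z=(Q\vee m^2)\mathcal L^2$. If $z>Q^{1+\eta/2}$, then $G\asymp1$, and the $\chi^2$ test on all $j\le x$ suffices. We may thus assume that $z\le Q^{1+\eta/2}\le x^{1-\eta/4}$. Put

$$U=\begin{cases}\emptyset&\text{if }t>\gamma,\\U_b,\text{ where }(a,b)\in\Gamma\text{ and }I(a)=t,&\text{if }\delta/2\le t\le\gamma,\\\bigcup_{Q<q\le z}\mathcal C_q&\text{if }t<\delta/2.\end{cases}$$

Summing over the distinct $q_k$, we have

$$E(J)\le E(\{0\}\cup U)+\sum_{q_k\le z}E(\mathcal C_{q_k}\setminus U)+\sum_{q_k>z}E(\mathcal C_{q_k}).$$

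For each of the three terms, we give a level $\alpha/3$ test whose second kind error is at most $\beta/2$ when that term is a large multiple of $\sqrt{xG}$. Rejecting when one of these tests rejects then proves the proposition.

*First term.* By Lemma 2 and (A3), $1+|U|\ll xG$. We use the $\chi^2$ test on $\{0\}\cup U$ and apply (12).

*Second term.* This term vanishes if $t<\delta/2$. Otherwise, with the convention $b=1$ for $t>\gamma$, the definition of $U$ and (A1) give $|\mathcal C_q\setminus U|\le d$ for $Q<q\le z$, with an integer $d\asymp(x/Q)\mathcal L^{-I(b)}$. Furthermore,

$$\sum_{q,q'\le z}|\mathcal C_q\cap\mathcal C_{q'}|\le\sum_{q,q'\le z}\frac x{\operatorname{lcm}(q,q')}\le x(1+\log z)^3.$$

Lemma 3 therefore applies with $V\ll Q\mathcal L^4$, and then $u\ll t\log\mathcal L\le\mathcal L\ll d$. The square of its threshold is

$$\ll m^2du\ll x\mathcal L^{-t-I(b)}\,t\log\mathcal L\ll xG.$$

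*Third term.* For each $q\in]z,x]$, we run the $\chi^2$ test on $\mathcal C_q$ at level $\alpha/(3q^2)$. Since $\log x\ll\sqrt{x/z}$, all the thresholds in (12) are $O(\sqrt{x\log z/z})$. One of them is exceeded when the third term is a large multiple of

$$m\sqrt{x\log z/z}\ll\sqrt{x\mathcal L^{-1-(t\vee0)}}\ll\sqrt{xG}.$$

This proves Proposition 1. ∎

**Proof of Lemma 3:** Complete each $S_i$ to size $d$ with its own auxiliary $\mathcal N(0,I_2)$ variables, and let $T_i$ be the resulting $\chi^2$ statistic. Put $c=(\alpha'\wedge\beta')/32$. For $k\in\{1,2,4,\dots\}$ with $k\le m$, let

$$p_k=\frac{ck^3}{m(V+m^2)}\le c.$$

Let $N_k$ be the number of $T_i$ exceeding the $(1-p_k)$ quantile of $\chi^2_{2d}$. We reject if $N_k\ge Mp_k+k/4$ for some $k$.

Under the null hypothesis, all these indicators are the same symmetric function of $d$ i.i.d. variables. If two of them share $r$ variables, their covariance lies between $0$ and $r/d$ times their variance (Hoeffding (1948), Theorem 5.1). Any partial sum of the indicators thus has variance at most $Vp_k$. By Chebyshev's inequality, the level is at most

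$$\sum_k16Vp_k/k^2\le16c\sum_kk/m\le32c\le\alpha'.$$

Under the alternative, arrange the $E(S_i)$ as $E_{(1)}\ge E_{(2)}\ge\cdots$, followed by zeros. Let $e_k$ be the threshold in (12) for $|S|=d$ and $p=p'=p_k$. Since $-\log p_k\ll u+\log(m/k)$, we have

$$\sum_kke_k\ll m(\sqrt{du}+u).$$

On the other hand, $\sum_{i\le m}E_{(i)}\le\sum_kkE_{(k)}$. If $C(\alpha',\beta')$ is large enough, then $E_{(k)}\ge e_k$ for some $k$.

Each of the $k$ corresponding statistics exceeds the quantile with probability at least $1-c$. By Markov's inequality, at least $3k/4$ of them do so with probability at least $1-4c$.

The count over the other indices is a nondecreasing function of the independent variables $|X_j|$. It is therefore stochastically larger than under the null hypothesis. By Chebyshev's inequality, it is at least $(M-k)p_k-k/4$ with probability at least $1-16c$. Since $p_k\le1/4$, the test rejects with probability at least $1-20c\ge1-\beta'$. ∎

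### 4.3 Proof of Theorem 2

In this subsection, we redefine the bandwidth and use Ermakov's weights:

$$x=\frac1{2\pi}\left(\frac{(4s+1)R^2}{\rho_n^2}\right)^{\frac1{2s}}\asymp N,\qquad w_j=1-(j/x)^{2s},\qquad E_n=\frac{n\rho_n^2}{\sigma^2}\asymp\sqrt x.$$

Given $z=N^{\nu+o(1)}$, let $K=\bigcup_{Q<q\le z}\mathcal C_q$ and write $h=h(\mu,\nu)$. By (A4), $|K\cap[1,cx]|\sim hcx$ for every $c\in]0,1]$. With sums taken over $K$, it follows that

$$\sum w_j\sim\frac{2s\,hx}{2s+1},\qquad\frac{\sum(j/x)^{2s}w_j}{\sum w_j}\to\frac1{4s+1},\qquad\frac{\sum w_j^2}{\sum w_j}\to\frac{4s}{4s+1}.\tag{13}$$

The definition of $\rho_n$ then gives

$$\frac{E_n(\sum w_j^2)^{1/2}}{2\sum w_j}\to\Delta.\tag{14}$$

- **Lower bound**

Take $z=m^2/\log N$ and $d=\lceil x/z\rceil\asymp x/z$. Assign each element of $K$ to one of its divisors in $]Q,z]$, and cut the classes into blocks $S_i$ of size at most $d$. This can be done with at most $z+x/d\le2z$ blocks.

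Select each block independently with probability $p=m/(4z)$, which tends to $0$. Put $v=E_n/(2\sum w_j)\asymp x^{-1/2}$. On the selected blocks, let both coordinates of $\theta_j$ be $\pm\sqrt{vw_j/p}$, with independent symmetric signs. Take $\theta_j=0$ elsewhere.

The mean number of selected blocks is at most $m/2$, so at most $m$ are selected with probability tending to $1$. The variables $\sum|\theta_j|^2$ and $\sum(j/x)^{2s}|\theta_j|^2$ have means of order $vx$ and variances $O(v^2dx/p)$. Their relative variances are thus $O(1/m)$. By (13), in probability,

$$\|f\|_n/\rho_n\to1,\qquad\|f^{(s)}\|_2\to R.\tag{15}$$

The likelihood ratio is $L=\prod_i(1+Z_i)$ with $Z_i=p(L_i-1)$, where $L_i$ is the likelihood ratio of the sign mixture on $S_i$. Let

$$\lambda_i=\frac{v^2}{p^2}\sum_{j\in S_i}w_j^2\ll\frac1{zp^2}=\frac{16}{\log N}.$$

Then $\mathbb E_0L_i^2=\prod_{j\in S_i}\cosh^2(vw_j/p)=1+\lambda_i(1+o(1))$, uniformly in $i$.

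The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $\mathbb L_2$ to $\mathbb L_4$ (Nelson (1973)). It maps the likelihood ratio with amplitudes multiplied by $\sqrt3$ to $L_i$. Hence $\mathbb E_0(L_i-1)^4\le(e^{9\lambda_i}-1)^2$.

By (14), the independent centered variables $Z_i$ satisfy $\sum\mathbb E_0Z_i^2\to\Delta^2$ and $\sum\mathbb E_0Z_i^4\to0$. Thus $\sum Z_i$ is asymptotically $\mathcal N(0,\Delta^2)$, while $\sum Z_i^2\to\Delta^2$ and $\max|Z_i|\to0$ in probability. Consequently, $\log L$ converges in law to $\mathcal N(-\Delta^2/2,\Delta^2)$ under $\mathbb P_0$. By the Neyman–Pearson lemma and Le Cam's third lemma, every level $\alpha$ test has an average second kind error of at least $F(F^{-1}(1-\alpha)-\Delta)-o(1)$.

Finally, apply this construction with $(1+\epsilon)\rho_n$ and $R/(1+\epsilon)$. This replaces $\Delta$ by $(1+\epsilon)^{2+1/s}\Delta$. By (15), the prior probability of the required alternative then tends to $1$. Letting $\epsilon\to0$ gives the lower bound.

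- **Upper bound**

Take $z=m^2(\log N)^2$ and add $0$ to $K$, which does not affect (13) or (14). For each $q\in]z,x]$, we run the $\chi^2$ test on $\mathcal C_q$ at level $q^{-2}$. These levels sum to $o(1)$. The remaining level is given to the test that rejects for large values of

$$T=\frac{\sum_{j\in K}w_j(|X_j|^2-2)}{2(\sum_{j\in K}w_j^2)^{1/2}}.$$

Under $\mathbb P_0$, $T$ is asymptotically standard Gaussian, so its critical value tends to $F^{-1}(1-\alpha)$. All the estimates below are uniform over the alternatives $f$.

By (12), if $E(\mathcal C_q)$ exceeds a large multiple of $\sqrt{x\log z/z}$ for some $q>z$, we reject with probability $1-o(1)$. We may therefore assume that

$$E\Big(\bigcup_{q_k>z}\mathcal C_{q_k}\Big)\ll m\sqrt{x\log z/z}=o(E_n).\tag{16}$$

Let $\theta^*$ be the vector of means associated with the Fourier sum of $f$ up to degree $x$. Only the frequencies at least $n/2$ contribute to $\theta-\theta^*$. By (11), $\sum_j|\theta_j-\theta_j^*|^2\ll n^{1-2s}\to0$. By (10), we also have $\|f\|_2\ge\rho_n-R/n$. Therefore

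$$\sum_{j\le x}w_j|\theta_j^*|^2\ge\frac n{\sigma^2}\left(\|f\|_2^2-\frac{R^2}{(2\pi x)^{2s}}\right)\ge\left(\frac{4s}{4s+1}-o(1)\right)E_n.$$

The vector $\theta^*$ is supported by $K$ and the union in (16). By the triangle inequality, the same lower bound holds for $\sum_{j\in K}w_j|\theta_j|^2$. Then (13) and (14) give $\mathbb E_fT\ge\Delta-o(1)$.

Expanding the squares, we can write $T=T_0+T_1+\mathbb E_fT$. Here $T_0$ has the null distribution of $T$, and $T_1$ is centered with variance $O(x^{-1/2}\mathbb E_fT)$. Thus $T_1/\mathbb E_fT\to0$ in probability, and the second kind error is at most $F(F^{-1}(1-\alpha)-\Delta)+o(1)$. ∎

## 5 Appendix: counting estimates

**(A1)** Uniformly for $X\ge1$ and $0<c\le7/4$,

$$\sum_{k\le X}c^{\Omega(k)}\ll Xe^{(c-1)\ell(X)}.$$

This is the standard mean value bound for nonnegative multiplicative functions (Hall and Tenenbaum (1988), Theorem 01), combined with Mertens' estimates. Multiplying by $c^{-c\ell}$ gives two consequences for $X\ge y$. If $c\le1$, at most $O(Xe^{-I(c)\ell})$ integers $k\le X$ satisfy $\Omega(k)\le c\ell$. If $1\le c\le7/4$, the same bound holds for those with $\Omega(k)\ge c\ell$.

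**(A2)** The number of integers up to $X$ with no prime factor up to $y$ is $\ll1+X/\log y$. It is $\gg X/\log y$ when $X\ge2y$ and $y$ is large (Ford (2008), Lemma 2.3).

**(A3)** If $Y\ge Y_0(\eta)$, $X\ge Y^{1+\eta}$ and $2Y\le Z\le Y^{1+\eta/2}$, then

$$H(X,Y,Z)\asymp X\,\psi\left(\frac{\log(Z/Y)}{\log Y}\right),$$

with constants depending only on $\eta$. For $Y\le\sqrt X$, this is Theorem 1(v) of Ford (2008). For $Y>\sqrt X$, part (vi) of that theorem gives $H(X,Y,Z)\asymp H(X,X/Z,X/Y)$. Part (v) applies to the latter, because $Z/Y\le Y^{\eta/2}\le X/Z<\sqrt X$.

**(A4)** Let $0<\mu<\nu<1$. If $Y=X^{\mu+o(1)}$ and $Z=X^{\nu+o(1)}$, then

$$H(X,Y,Z)\sim h(\mu,\nu)X.$$

The existence of the limit for exact powers is due to Tenenbaum (1980); see also Ford (2008), Section 1.1. It is positive by (A3). Moving $\mu$ or $\nu$ by $\epsilon$ changes the count by $O(\epsilon^\delta X)$, again by (A3), and this gives the stated form.

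An integer up to $X$ with a prime factor above $X^{\nu\vee(1-\mu)}$ has no divisor in $]X^\mu,X^\nu]$. Hence $h(\mu,\nu)\le1+\log(\nu\vee(1-\mu))<1$.

Equality holds in the first inequality when $\mu<1/3$ and $\nu=1/2$. Indeed, let $X/\log X<j\le X$ have no prime factor above $X^{1-\mu}/\log X$. Then $j$ has a divisor $k$ in $]X^\mu,X^{1-\mu}/\log X]$, which is either a prime factor or a partial product of its prime factors. One of $k$ and $j/k$ lies in $]X^\mu,X^{1/2}]$.
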